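# Exactly Markov Abstractions from Narrow Subgoal Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical reinforcement learning with subgoal regions plans in an abstract decision process (ADP) that is usually not Markov. We show that this defect can be removed completely when the regions are narrow, even if the states within a region behave very differently. Fix finitely many options, and suppose that the state in which an option ends always has density at most $C$ with respect to one probability measure. We assume no smoothness, no mixing and no bound on the dimension. Then each arrival in a region can be given a randomized label, computed from the past trajectory and the transition densities, so that the labels form an exact countable-state MDP for all rewards and horizons at once. With $B$ option–region pairs, a fixed set of
$$C^2B^{O(1)}\exp\big(O(\sqrt{\log B\cdot\log(C/\varepsilon)})\big)$$
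labels carries all but $\varepsilon$ of the probability at every step. This grows more slowly than any power of $1/\varepsilon$, and the exponent is optimal up to a constant factor as $\varepsilon\to0$. In contrast, reaching accuracy $\varepsilon$ by splitting the regions can require a number of pieces that is a tower of height $\Omega(\varepsilon^{-1/2})$, even for $C=2$. Given a simulator, samples from the reference measure and evaluations of the densities, a finite approximation of our abstraction can be built in polynomial time from random subgoals.

## 1 INTRODUCTION

Hierarchical reinforcement learning (RL) handles a long task by learning short skills and planning over them. In the framework of Jothimurugan, Bastani and Alur (2021), the user marks *subgoal regions*, such as the doorways of a building, and the skills are *options* that travel between these regions. Planning takes place in a finite *abstract decision process* (ADP) with one state per region.

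The obstacle is that the ADP is not Markov. The outcome of an option depends on where in a region it starts, which depends on how the region was reached. Jothimurugan et al. give two responses. Robust abstract value iteration (R-AVI) plans for the worst state of each region, and its guarantee needs the states of a region to have nearly equal transition probabilities. Alternating abstract value iteration (A-AVI) plans with a distribution over each region. It must re-estimate these distributions whenever the plan changes, and it has no guarantee. This leaves a basic question: when the states of a region really do differ, is there a small abstract process that is Markov, with distributions that are correct for every plan?

We show that there is one whenever the options are finite in number and the regions are *narrow*. By this we mean that the state in which an option ends has density at most $C$ with respect to a fixed probability measure. We keep the regions and the options as they are, and attach a randomized label to each arrival. Our results are as follows.

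- **Exactness (Theorem 3.1).** The labels form a countable-state MDP with no error. For a fixed system, $\exp(O(\sqrt{\log(1/\varepsilon)}))$ labels carry all but $\varepsilon$ of the probability. Value iteration on a truncation of this size competes with every policy that sees the history of regions.
- **Construction (Theorem 4.1).** If we can simulate the options, sample the reference measure and evaluate the densities, then a finite approximation can be computed in polynomial time. It is accurate enough for any tabular RL algorithm of polynomial sample complexity to run on it unchanged.
- **Optimality (Theorems 5.1 and 5.2).** The exponent $\sqrt{\log(1/\varepsilon)}$ cannot be improved. Splitting regions into smaller ones can require a tower of height $\Omega(\varepsilon^{-1/2})$ to reach the same accuracy.

These results are theoretical, and the absolute constants in our exponents are large.

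**Illustrative example.** A robot enters a doorway with heading $y$. Suppose that $y$ has density $f_1(x)h_1(y)+f_2(x)h_2(y)$, where $x$ is the state at the previous doorway, $h_1$ leans left and $h_2$ leans right. Cutting the headings into intervals does not remove the influence of the past, since $x$ still tilts the distribution within each interval. Instead, let the robot draw a label $j\in\{1,2\}$ on arrival, with probability proportional to $f_j(x)h_j(y)$. Given $j$, the heading has density exactly $h_j$, whatever happened earlier. A general option has no such finite decomposition. We prove that a short sequence of options between narrow regions always has one, up to a very small *nonnegative* remainder. Because the remainder is nonnegative, it can receive a label of its own, and no error is made.

**Related work.** Most guarantees for state and option abstractions bound the loss by a measure of how far the abstraction is from exact (Abel et al., 2016, 2020; Jothimurugan et al., 2021; Lobel and Parr, 2024; Cipollone et al., 2025). Non-Markov abstractions can preserve the optimal values of one task approximately (Hutter, 2014), or the return of one policy exactly (Chaudhari et al., 2024). Another approach is to remember a window of observations. Under filter stability, windows of length of order $\log(1/\varepsilon)$ suffice (Kara and Yüksel, 2022; Golowich et al., 2023), which gives polynomially many abstract states. Under an information bound alone, the known window length is polynomial in $1/\varepsilon$ (Sharan et al., 2018). Our assumption is a form of the concentrability condition of Xie and Jiang (2021).

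Rust (1997) plans in polynomial time with known regular densities by sampling on the order of $\varepsilon^{-2}$ states. Thus polynomial-time planning with known densities is not new. Our contribution is an exact abstraction of the real trajectory, together with its subpolynomial size.

Our construction uses the splitting technique of Nummelin (1978) and Athreya and Ney (1978), in the retrospective form of Mykland et al. (1995). Our notion of exactness is a controlled version of the condition of Rogers and Pitman (1981). The closest result we know is due to Kendall and Montana (2002), who show that a Markov chain with a measurable transition density has a countable latent chain when observed every two steps. They do not bound its size. We obtain a bound from the density bound alone, allow control, and determine the optimal rate. To choose subgoals we use the recombination method for positive quadrature (Hayakawa et al., 2022). Our tower bound follows the pattern of lower bounds for regularity lemmas (Gowers, 1997), and is closely related to the bound of Garbe and Hladký (2024) for degree-regular partitions of graphs.

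## 2 PROBLEM FORMULATION

**Background.** Consider an MDP with discount $\gamma$, finitely many disjoint subgoal regions with union $\bar S$, and a finite set $\mathcal O$ of options (Sutton et al., 1999) that start and end in $\bar S$. As usual, we view discounting as a probability $1-\gamma$ per step of moving to an absorbing state $\bot$. An option that is started outside its initial set also leads to $\bot$. Each option $o$ then defines a Markov kernel $P_o$ on $\mathcal X=\bar S\cup\{\bot\}$, and we count $\{\bot\}$ as a region.

From now on we use only the resulting data: a standard Borel space $\mathcal X$, a finite partition $\tilde{\mathcal S}$ of it into regions, kernels $(P_o)_{o\in\mathcal O}$, and an initial distribution $\eta_0$. An absorbing state is allowed but not required. Time counts options, so a trajectory is $s_0,o_0,s_1,\dots$ with $s_{t+1}\sim P_{o_t}(s_t,\cdot)$. For a measurable reward $R:\mathcal X\times\mathcal O\to[0,1]$ and a horizon $H\le\infty$, the return of a policy $\rho$ is
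$$J(\rho)=\mathbb E\sum_{t<H}R(s_t,o_t).$$
The discounted return is, after rescaling, the case $H=\infty$ with no reward at $\bot$. We let $B=\max\{2,|\mathcal O||\tilde{\mathcal S}|\}$ and write TV for total variation distance.

**Problem formulation.** An *abstraction* is a randomized procedure that reads the trajectory as it unfolds. At time $t$ it outputs a *label* $z_t$ from a countable set, and the label must determine the region of $s_t$. A *label policy* chooses $o_t$, possibly at random, from the label history $z_0,o_0,\dots,z_t$. A *region policy* uses only the history of regions and options. Every region policy is a label policy, including the plans of R-AVI and A-AVI over the options $\mathcal O$.

**Definition 2.1.** An abstraction is *exact* if there are distributions $\mathcal D_z$ on $\mathcal X$ and transition probabilities $\tilde T$ such that, under every label policy and at every time $t$:

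1. given the label history, $s_t$ has distribution $\mathcal D_{z_t}$;
2. given the label history and $o_t$, the next label has distribution $\tilde T(z_t,o_t,\cdot)$.

The $\mathcal D_z$ play the role of the distributions that A-AVI estimates, but they do not depend on the policy. Our only assumption on the dynamics is the following.

**Assumption 2.2.** The regions have *width* at most $C$. That is, there is a probability measure $\mu$ on $\mathcal X$ such that $P_o(x,dy)=p_o(x,y)\mu(dy)$ for every option $o$, where $p_o$ is measurable and $0\le p_o\le C$.

A finite $\mathcal X$ has width at most $|\mathcal X|$. If the concrete MDP has transition density at most $p_{\max}$, then summing over the duration of an option shows that we can take
$$C=1+\frac{\gamma}{1-\gamma}\,p_{\max}\operatorname{vol}(\bar S).$$
Thus $C$ measures the volume of the subgoal regions in units of the noise, and the rest of the state space does not enter. It can be exponential in the dimension if the regions are wide in many directions. Deterministic continuous dynamics typically do not have finite width.

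## 3 REGENERATIVE ABSTRACTION

**Splitting a block.** A *symbol* $b=(o,\tilde s)$ records an option and the region where it ends. Let $k_b(x,y)=p_o(x,y)\mathbf 1[y\in\tilde s]$. Extend this to *words*, which are sequences of symbols, by
$$k_{uv}(x,y)=\int k_u(x,\xi)\,k_v(\xi,y)\,\mu(d\xi).$$
Our main technical step (Lemma A.3) shows that for every integer $m\ge256$ and every word $w$ of length $2m+2$,
$$k_w(x,y)=\sum_{j=1}^{n}f_{w,j}(x)\,h_{w,j}(y)+r_w(x,y)\qquad\text{for all }x,y. \tag{1}$$
Here all the functions are nonnegative, and
$$n\le C^2B^{6m},\qquad \sum_{|w|=2m+2}\sup_{x,y}r_w(x,y)\le\varepsilon_m:=C^6B^{-m^2/16}. \tag{2}$$
The number of terms grows exponentially in $m$, while the remainder decays exponentially in $m^2$. This difference is the source of our rate.

**Algorithm.** We divide the trajectory into blocks. At the end of each block we draw the term of (1) that accounts for it. If we draw a product term, we can forget the past. If we draw the remainder, we keep the record and try a longer block. Let $m_0=256$, $m_i=2^im_0$ and $L_i=2m_i+2$. A block of *level* $i$ has length $L_i$.

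> **Algorithm 1 (regenerative abstraction).** A label is a pair $(a,w)$, where $a$ is an *atom* and $w$ is the word observed since that atom.
>
> At time $0$, let $a$ be the region of $s_0$, let $w$ be empty, and set $i=0$ and $x=s_0$. Output $(a,w)$.
>
> Whenever an option ends, in a state $y$:
>
> 1. Append its symbol to $w$.
> 2. If $|w|=L_0+\dots+L_i$, let $u$ be the last $L_i$ symbols of $w$, and do the following.
>    - For each $j$, with probability $f_{u,j}(x)h_{u,j}(y)/k_u(x,y)$, *regenerate*: set $a=(u,j)$, empty $w$, and set $i=0$.
>    - With the remaining probability, the block *fails*: increase $i$ by one.
>    - In either case, set $x=y$.
> 3. Output $(a,w)$.

The case $k_u(x,y)=0$ has probability zero and counts as a failure. The algorithm does not depend on a reward, a horizon or an accuracy.

**Theorem 3.1.** *There is an absolute constant $c$ such that, under Assumption 2.2, Algorithm 1 is an exact abstraction with the following property. For every $\varepsilon\in(0,\frac12]$ there is a set $\mathcal Z_\varepsilon$ of at most*
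$$N(\varepsilon)=C^2B^{c}\exp\Big(c\sqrt{\log B\cdot\log(C/\varepsilon)}\Big)$$
*labels such that $\Pr[z_t\notin\mathcal Z_\varepsilon]\le\varepsilon$ for every label policy and every time $t$.*

**Bound for planning.** The ADP of this abstraction has transitions $\tilde T$ and rewards $\tilde R(z,o)=\int R(x,o)\,\mathcal D_z(dx)$.

**Corollary 3.2.** *Under Assumption 2.2, for every reward and every $H\le\infty$, each label policy has the same return in the ADP as in the concrete system. For finite $H$ and $\varepsilon\in(0,\frac12]$, run value iteration on $\mathcal Z_{\varepsilon/H^2}$, giving value zero to all other labels. The resulting expected initial value $\tilde V$ and policy $\tilde\rho$ satisfy*
$$J(\tilde\rho)\ \ge\ \tilde V\ \ge\ \sup_\rho J(\rho)-\varepsilon,$$
*where the supremum is over all label policies, and hence covers all region policies.*

**Finitely many states.** One further level of temporal abstraction makes the process both finite and exact. Keep all $m_i$ equal to the least $m\ge256$ with $\varepsilon_m\le\frac12$. The abstraction is still exact, by Lemma A.4, and it has finitely many atoms. The expected number of options between regenerations is at most $2(2m+2)=O(1+\sqrt{\log C})$. Macro-options that follow a label policy until the next regeneration therefore have an exact semi-Markov model whose states are the atoms.

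**Implications.** For planning over fixed options to be sound, the states of a region need not be similar. It is enough that the regions are narrow. Some narrowness is also necessary: if an exact abstraction uses $N$ labels with probability $1-\varepsilon$, then under every label policy all but $\varepsilon$ of the law of $s_t$ is dominated by the single measure $\sum_z\mathcal D_z$, of mass $N$.

Our benchmark does not include policies that choose options from the concrete state. Any given rule of that kind can, however, be added to $\mathcal O$ as one more option without increasing the width.

## 4 CONSTRUCTION FROM RANDOM SUBGOALS

The decomposition (1) comes from random subgoals. We sample states from $\mu$ and select a small weighted subset of them. The term $j$ then describes, after a small amount is subtracted, the trajectories that pass through the $j$th selected state halfway through the block. This can be carried out efficiently with the following access.

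**Access model.** We know $C$, and we can sample from $\mu$, simulate any option from any state, and evaluate $p_o(x,y)$. Running time counts these calls and real arithmetic, and we treat symmetric eigendecomposition as a polynomial-time operation.

**Theorem 4.1.** *Under Assumption 2.2 and the access model, for every $\delta\in(0,\frac12]$ one can construct an abstraction with at most $N(\delta)$ labels. The construction and the computation of each label take time $\mathrm{poly}(B,C,1/\delta)$. With probability at least $1-\delta$ over the construction, there is a finite MDP on these labels with the following property. For every label policy and every $H$, the law of $(z_0,o_0,\dots,z_H)$ is within TV distance $H\delta$ of its law in that MDP.*

**Reduction to tabular RL.** Since $N(\delta)=\delta^{-o(1)}$, we can make $\delta$ smaller than any prescribed inverse power of the number of labels. A learner that uses polynomially many episodes then cannot tell the labels from a true finite MDP. An abstraction whose error decays only as $N^{-1/2}$ would not allow this.

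**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that rewards depend only on the region and the option. Take any algorithm that, in every $N$-state MDP with actions $\mathcal O$ and horizon $H$, finds an $\varepsilon$-optimal policy with probability $1-\varepsilon$ in at most $(NBH/\varepsilon)^p$ episodes. Run it unchanged on the labels, with $\delta=(\varepsilon/(BCH))^{p'}$ for a suitable $p'$ depending only on $p$. With probability at least $1-3\varepsilon$, its output has true return at least $J(\rho)-3\varepsilon$ for every region policy $\rho$.*

**Estimation without densities.** Computing the labels requires the densities. Their existence alone has a consequence for a learner that sees only regions and options.

**Corollary 4.3.** *Fix $B$ and $C$, and suppose that Assumption 2.2 holds with unknown $\mathcal X$, $\mu$ and $p_o$. For any known region policy, the law of the first $H$ steps of regions and options can be estimated to expected TV error $\varepsilon$ from $\varepsilon^{-2}(H/\varepsilon)^{o(1)}$ independent trajectories of that policy.*

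## 5 LOWER BOUNDS

**Number of labels.** The dependence on $\varepsilon$ in Theorem 3.1 is optimal up to the constant in the exponent, and a polynomial dependence on $C$ is necessary.

**Theorem 5.1.** *Let $\varepsilon\in(0,\frac12]$, and let $B,C\ge2$ be integers. There are systems with one option for which every exact abstraction, and every set $\mathcal Z$ of labels with $\sup_t\Pr[z_t\notin\mathcal Z]\le\varepsilon$, satisfy the following.*

1. *For a system with $B$ regions and width at most $2$: $\ |\mathcal Z|\ge B^{-1}\exp\big(\sqrt{\frac12\log B\cdot\log(1/\varepsilon)}\big)$.*
2. *For a system with two regions and width at most $C$: $\ |\mathcal Z|\ge(1-\varepsilon)C$.*

**Comparison to smaller regions.** The usual way to make an ADP more nearly Markov is to split its regions. Consider a system with one option $P$, and a partition $\mathcal P$ that refines the regions. Let $c_t$ be the cell containing $s_t$. We call $\mathcal P$ *$\varepsilon$-accurate* if at least one of the following holds.

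- **(a)** There are distributions $\mathcal D_c$ with $\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(s_1\mid c_0,c_1),\mathcal D_{c_1}\big)\le\varepsilon$.
- **(b)** For all $x,x'$ in a common cell and every cell $c$, we have $|P(x,c)-P(x',c)|\le\varepsilon/|\mathcal P|$.

Condition (a) is an approximate form of part 1 of Definition 2.1. Our labels meet it with at most $N(\varepsilon)+B$ values, if we replace each label outside $\mathcal Z_\varepsilon$ by its region. Condition (b) has the form required by the guarantee for R-AVI, where $\varepsilon$ must be of order $1-\gamma$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$.

**Theorem 5.2.** *For every $\varepsilon\in(0,10^{-4}]$ there is a system with one option, $64$ regions and width at most $2$ in which every $\varepsilon$-accurate partition has at least $\operatorname{tow}\big(\lfloor1/(91\sqrt\varepsilon)\rfloor\big)$ cells.*

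On the same system, Theorem 3.1 uses $\exp(O(\sqrt{\log(1/\varepsilon)}))$ labels.

## 6 CONCLUSIONS

For finitely many options between regions of finite width, randomized labels make the ADP exactly Markov. The number of labels needed to cover all but $\varepsilon$ of the probability is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ in the worst case, whereas splitting the regions can require a tower. The dependence on the width lies between $C$ and $C^{2+o(1)}$, and we leave its exact order open. It is also open whether comparable labels can be computed from a simulator alone, without the densities.

## A Proofs of Theorems

Assumption 2.2 is in force in Sections A.1–A.3. It implies that $C\ge1$ and that $0\le k_w\le C$ for every nonempty word $w$. Norms and inner products of functions are those of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$.

In the access model, $k_w(x,y)$ has an unbiased estimator with values in $[0,C]$. Simulate all but the last option of $w$ from $x$, reaching a state $x'$. If the regions visited agree with $w$, output $k_b(x',y)$ for the last symbol $b$, and otherwise output $0$.

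### A.1 Proof of Theorem 3.1

#### A.1.1 Proof of the Decomposition

Fix an integer $m\ge256$, and let
$$\beta=B^{-m(m-2)/8}.$$
We first show that long words have low rank up to a small uniform error.

**Lemma A.1.** *For every word $u$ of length $m$, there is a sum of at most $mCB^{2m}$ products $\phi(x)\psi(y)$ of bounded measurable functions that is within $C^2\beta^8$ of $k_u(x,y)$ at every $(x,y)$.*

*Proof.* Let $K_b$ be the operator on $L^2(\mu)$ with kernel $k_b$. Its squared Hilbert–Schmidt norm is $\iint k_b^2\le C\iint k_b\le C$. Hence at most $CB^{2m}$ of its singular values exceed $B^{-m}$. We can therefore write $K_b=F_b+E_b$, with $\operatorname{rank}F_b\le CB^{2m}$ and $\|E_b\|\le B^{-m}$. For $u=b_1\cdots b_m$, telescoping gives
$$K_{b_2}\cdots K_{b_{m-1}}=E_{b_2}\cdots E_{b_{m-1}}+\sum_{l=2}^{m-1}E_{b_2}\cdots E_{b_{l-1}}F_{b_l}K_{b_{l+1}}\cdots K_{b_{m-1}}.$$
The first term has norm at most $B^{-m(m-2)}=\beta^8$, and the sum has rank at most $mCB^{2m}$. For every $(x,y)$,
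$$k_u(x,y)=\big\langle k_{b_1}(x,\cdot),\ K_{b_2}\cdots K_{b_{m-1}}k_{b_m}(\cdot,y)\big\rangle.$$
Both end functions have norm at most $C$. So the first term contributes at most $C^2\beta^8$, and each rank-one part of the sum contributes one product. ∎

The products in Lemma A.1 can be negative. To obtain nonnegative ones, we join two words and replace the integral over the middle state by a short weighted sum.

**Lemma A.2.** *Let $u,v$ be words of length $m$, and define $\Psi(\xi)\in L^2(\mu\otimes\mu)$ by $\Psi(\xi)(x,y)=k_u(x,\xi)k_v(\xi,y)$. There are states $\xi_1,\dots,\xi_n$, with $n+1\le C^2B^{6m}$, and a probability vector $\alpha$ such that*
$$\Big\|k_{uv}-\sum_j\alpha_j\Psi(\xi_j)\Big\|\le5C^3\beta^2.$$
*In the access model, they can be found in time $\mathrm{poly}(C,1/\beta)$ with failure probability at most $\beta$.*

*Proof.* We give a randomized procedure. Its positive probability of success also proves existence.

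Draw $M=\lceil\beta^{-8}\rceil\le2\beta^{-8}$ independent states $\xi_j\sim\mu$. We have $\mathbb E\Psi(\xi_j)=k_{uv}$ and $\|\Psi(\xi_j)\|\le C^2$, so their average has mean squared error at most $C^4\beta^8$. By Markov's inequality, except with probability $\beta^4$,
$$\Big\|k_{uv}-\frac1M\sum_j\Psi(\xi_j)\Big\|\le C^2\beta^2. \tag{3}$$
Let $n_0=\lfloor m^2C^2B^{4m}\rfloor$, so that $n_0+2\le C^2B^{6m}$. If $M\le n_0+1$, uniform weights suffice. Suppose otherwise.

By Lemma A.1, all the functions $k_u(\cdot,\xi)$ are within $C^2\beta^8$ of one subspace of dimension at most $mCB^{2m}$. The same holds for the functions $k_v(\xi,\cdot)$. Projecting each factor orthogonally shows that every $\Psi(\xi)$ is within $2C^3\beta^8$ of the tensor product of these subspaces, which has dimension at most $n_0$.

Let $G$ be the Gram matrix of $\Psi(\xi_1),\dots,\Psi(\xi_M)$. It is the sum of the Gram matrix of their projections, which has rank at most $n_0$, and the Gram matrix of their residuals. Bounding the latter by its trace, the $(n_0+1)$th largest eigenvalue satisfies
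$$\lambda_{n_0+1}(G)\le M(2C^3\beta^8)^2\le8C^6\beta^8.$$

Each entry of $G$ has an unbiased estimator in $[0,C^4]$: draw $x,y\sim\mu$ and multiply four independent density estimates. Averaging $\lceil C^8\beta^{-32}\rceil$ of these per entry gives a symmetric matrix $\hat G$ with $\mathbb E\|\hat G-G\|_F^2\le4\beta^{16}$. Hence $\|\hat G-G\|\le\beta^4$, except with probability $4\beta^8$.

By Carathéodory's theorem in $\mathbb R^{n_0}$, there is a probability vector $\alpha$ with at most $n_0+1$ nonzero entries such that $d=\alpha-\mathbf 1/M$ is orthogonal to the top $n_0$ eigenvectors of $\hat G$. It can be found by repeated Gaussian elimination. Since $\|d\|\le1$, Weyl's inequality gives
$$\Big\|\sum_jd_j\Psi(\xi_j)\Big\|^2=d^\top Gd\le\lambda_{n_0+1}(G)+2\beta^4\le10C^6\beta^4.$$
Together with (3), this gives the stated error. The failure probability is at most $\beta^4+4\beta^8\le\beta$. ∎

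Next, we turn this approximation into a lower bound that holds at every point.

**Lemma A.3.** *Every word of length $2m+2$ has a decomposition (1) into nonnegative measurable functions, and these decompositions satisfy (2).*

*Proof.* Write $w=buvb'$, where $b,b'$ are symbols and $|u|=|v|=m$. Take $\xi_j$ and $\alpha_j$ from Lemma A.2, and let
$$\hat f_j(x)=\alpha_jk_{bu}(x,\xi_j),\qquad \hat h_j(y)=k_{vb'}(\xi_j,y),\qquad \theta=3C^3\beta.$$
Pair the difference in Lemma A.2 with $k_b(x,\cdot)\otimes k_{b'}(\cdot,y)$, which has norm at most $C^2$. For every $(x,y)$, this gives
$$\Big|k_w(x,y)-\sum_j\hat f_j(x)\hat h_j(y)\Big|\le5C^5\beta^2\le\theta^2. \tag{4}$$
Define
$$f_{w,j}=\max\{\hat f_j-\theta,0\},\qquad h_{w,j}=\max\{\hat h_j-\theta,0\}, \tag{5}$$
and let $r_w$ be determined by (1).

We check that $r_w(x,y)\ge0$. If all the products $f_{w,j}(x)h_{w,j}(y)$ vanish, then $r_w(x,y)=k_w(x,y)\ge0$. Otherwise some product is positive, and that product is smaller than $\hat f_j(x)\hat h_j(y)$ by at least $\theta^2$. No other product has increased. By (4), the sum of the products is then at most $k_w(x,y)$.

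For the upper bound, (5) decreases the $j$th product by at most $\theta(\hat f_j(x)+\hat h_j(y))$. Since $\sum_j\hat f_j\le C$ and $\sum_j\hat h_j\le nC$,
$$r_w\le5C^5\beta^2+(n+1)C\theta\le4C^6B^{6m}\beta.$$
There are at most $B^{2m+2}$ words, so the sum in (2) is at most $C^6B^{8m+4-m(m-2)/8}$. For $m\ge256$, this is at most $C^6B^{-m^2/16}$. ∎

#### A.1.2 Proof of Exactness

**Lemma A.4.** *For any sequence of integers $m_i\ge256$, Algorithm 1 is an exact abstraction. Under every label policy, given everything up to the start of a block of level $i$, that block fails with probability at most $\varepsilon_{m_i}$.*

*Proof.* The label determines the region, through the last symbol of $w$ or, if $w$ is empty, through the atom.

For a finite measure $\nu$ and a nonnegative function $k(x,y)$, write $\nu k$ for the measure $\big(\int k(x,y)\,\nu(dx)\big)\mu(dy)$. For the empty word, let $\nu k_\emptyset=\nu$. For an initial atom $a$, let $\mathcal D_a$ be $\eta_0$ conditioned on that region. For $a=(u,j)$, let $\mathcal D_a$ be $h_{u,j}\,\mu$, normalized. Atoms and labels whose measures vanish will have probability zero, and their data can be defined arbitrarily.

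For a label $z=(a,w)$, cut $w$ into complete blocks $w^0,\dots,w^{i-1}$ and an incomplete block $w'$. Define
$$\sigma_z=\mathcal D_a\,r_{w^0}\cdots r_{w^{i-1}},\qquad \nu_z=\sigma_zk_{w'}.$$
Fix a label policy $\rho$. We claim that for each label history $\mathfrak h$ ending in $z$, there is a number $\kappa$ with the following property. On the event $\mathfrak h$, the first state $x$ of the current block and the current state $y$ have joint measure
$$\kappa\,\sigma_z(dx)\,k_{w'}(x,y)\,\mu(dy).$$
When $w'$ is empty, we mean that $x=y$ has measure $\kappa\sigma_z$.

The claim holds at time $0$. Suppose that it holds for $\mathfrak h$. The policy chooses $o$ with probability $\rho(o\mid\mathfrak h)$, which does not depend on $x$ or $y$. Put $\kappa'=\kappa\rho(o\mid\mathfrak h)$. On the event that the next symbol is $b=(o,\tilde s)$, the state $x$ and the new state $y$ have joint measure
$$\kappa'\sigma_z(dx)\,k_{w'b}(x,y)\,\mu(dy).$$
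The next label $z'$ determines $b$ and which of the following cases occurs.

- **The block is incomplete.** The last display is the claim for $z'$.
- **The block fails.** Multiply by $r_{w'b}/k_{w'b}$ and integrate out $x$. The new state has measure $\kappa'\sigma_zr_{w'b}=\kappa'\sigma_{z'}$.
- **The block regenerates with index $j$.** The new state has measure $\kappa'\big(\int f_{w'b,j}\,d\sigma_z\big)\,h_{w'b,j}\,\mu$, which is a multiple of $\sigma_{z'}$.

This proves the claim. Part 1 of Definition 2.1 follows with $\mathcal D_z=\nu_z/\nu_z(\mathcal X)$. In each case, the probability of $z'$ given $\mathfrak h$ and $o$ is the total mass found above divided by $\kappa'\nu_z(\mathcal X)$. The factor $\kappa'$ cancels, leaving a function of $(z,o,z')$. This is part 2.

Finally, condition on everything up to the start of a block, including its first state $x$. The word $u$ and last state $y$ of the block have density $k_u(x,y)$ times a product of policy probabilities, which is at most $k_u(x,y)$. The probability of failure is thus at most $\sum_u\int r_u(x,y)\,\mu(dy)\le\varepsilon_{m_i}$. ∎

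#### A.1.3 Proof of the Size Bound

Take $m_i=2^im_0$ with $m_0\ge256$. Then $L_i\le3m_i$ and $L_0+\dots+L_i<6m_i$. Give each atom the level of the block that produced it, and give initial atoms level $0$. Let $\mathcal Y_i$ be the set of labels whose atom and current block both have level at most $i$.

The number of such atoms is at most
$$B+\sum_{l\le i}B^{2m_l+2}C^2B^{6m_l}\le C^2B^{9m_i}.$$
The words have length less than $6m_i$, so there are at most $B^{6m_i}$ of them. Hence
$$|\mathcal Y_i|\le C^2B^{15m_i}. \tag{6}$$

Suppose that $z_t\notin\mathcal Y_i$. Let $l>i$ be the larger of the levels of its atom and its current block. Then a block of level $l-1$ failed fewer than $L_l+6m_l\le9m_l$ steps before time $t$. By Lemma A.4, such a failure at any given time has probability at most $\varepsilon_{m_{l-1}}$. A union bound gives
$$\Pr[z_t\notin\mathcal Y_i]\le\sum_{l\ge i}18m_l\,C^6B^{-m_l^2/16}\le C^6B^{-m_i^2/32},$$
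where we used $\sum_l18m_l2^{-m_l^2/32}\le1$.

For $m_0=256$, let $i$ be least with $m_i\ge Q:=\sqrt{32\log(C^6/\varepsilon)/\log B}$, and put $\mathcal Z_\varepsilon=\mathcal Y_i$. Then the probability above is at most $\varepsilon$. Since $m_i\le256+2Q$, (6) gives $|\mathcal Z_\varepsilon|\le N(\varepsilon)$ for an absolute constant $c$. ∎

### A.2 Proof of Theorem 4.1

Let $m=m_0$ be the least integer with $m\ge256$ and $\varepsilon_m\le\delta/2$. Then $m=O(1+\sqrt{\log(C/\delta)/\log B})$, so $B^{m^2}$ and $1/\beta$ are polynomial in $B$, $C$ and $1/\delta$.

Run the procedure of Lemma A.2 for each word of length $2m+2$. All runs succeed except with probability $B^{2m+2}\beta\le\varepsilon_m\le\delta$. Condition on success. Then (5) gives valid decompositions at level $0$. Together with any valid decompositions at higher levels, they define an exact abstraction.

Our finite abstraction uses level $0$ only. After its first failure, it outputs just the current region, using one extra label per region. By (6) it has at most $C^2B^{15m}+B\le N(\delta)$ labels, after increasing $c$ if necessary. The finite MDP uses the exact transitions within $\mathcal Y_0$, sends those leaving $\mathcal Y_0$ to the extra labels, and makes the extra labels absorbing.

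It remains to compute the regeneration probabilities. Let $\tau=\delta B^{-2m-2}/4$. By the last paragraph of the proof of Lemma A.4, a block ends with $k_u(x,y)<\tau$ with probability at most $\delta/4$. On all other blocks, the required probabilities equal
$$\frac{f_{u,j}(x)\,h_{u,j}(y)}{\max\{k_u(x,y),\tau\}}.$$
By (5), this vector is a function of $2n+1$ density values in $[0,C]$, with Lipschitz constant polynomial in $n$, $C$ and $1/\tau$. Estimate these values by averaging unbiased estimators, and rescale the resulting vector if its sum exceeds one. With polynomially many samples, the resulting draw is within TV distance $\delta/4$ of the exact draw.

We can thus couple the finite abstraction, the exact abstraction and the finite MDP until the first block that fails or is labeled differently. Each block does so with probability at most $\delta/2+\delta/4+\delta/4=\delta$. At most $H$ blocks end within $H$ steps. ∎

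### A.3 Proofs of the Corollaries

**Corollary 3.2.** Given the label history, $s_t\sim\mathcal D_{z_t}$ independently of $o_t$. Hence $\mathbb ER(s_t,o_t)=\mathbb E\tilde R(z_t,o_t)$. The labels have the law prescribed by $\tilde T$, so summing over $t$ proves the first claim.

Value iteration maximizes the reward collected before leaving $\mathcal Z_{\varepsilon/H^2}$. Rewards are nonnegative, so $J(\tilde\rho)\ge\tilde V$ however $\tilde\rho$ acts after leaving. Any label policy leaves this set before time $H$ with probability at most $\varepsilon/H$, and collects at most $H$ afterwards. Hence $\tilde V\ge J(\rho)-\varepsilon$. ∎

**Corollary 4.2.** For every $a>0$,
$$c\sqrt{\log B\cdot\log(C/\delta)}\le a\log(C/\delta)+(c^2/a)\log B.$$
Taking $a=1/(2p)$ bounds the number of episodes by $K=(BCH/\varepsilon)^{p''}\delta^{-1/2}$, where $p''$ depends only on $p$. Choose $p'$ so that $KH^2\delta\le\varepsilon$.

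The construction fails with probability at most $\delta\le\varepsilon$. The whole training run can be coupled to a run in the finite MDP, except with probability $KH\delta\le\varepsilon$. That run fails with probability at most $\varepsilon$. Finally, the returns of any label policy in the finite MDP and in the concrete system differ by at most $H^2\delta\le\varepsilon$. Applying this to the output and to $\rho$ proves the claim. ∎

**Corollary 4.3.** Let $N=N(\varepsilon/(H+1))$. Restrict the exact ADP to $\mathcal Z_{\varepsilon/(H+1)}$, redirecting the lost probability arbitrarily. This gives an MDP with at most $N$ states, each assigned a region, whose law of regions and options is within $\varepsilon$ of the truth.

Round its initial and transition probabilities to multiples of $1/\lceil N(H+1)/\varepsilon\rceil$. This changes the law by at most $\varepsilon$. The rounded models form a known finite class $\mathcal F$ with $\log|\mathcal F|=O(N^2B\log(NH/\varepsilon))$.

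From $K$ independent samples, the minimum distance estimator over a finite class has expected TV error at most three times that of the best member, plus $O(\sqrt{\log|\mathcal F|/K})$ (Devroye and Lugosi, 2001, Chapter 6). Hence $K=O(\varepsilon^{-2}\log|\mathcal F|)$ gives error at most $7\varepsilon$. Since $N=(H/\varepsilon)^{o(1)}$ for fixed $B$ and $C$, rescaling $\varepsilon$ completes the proof. ∎

### A.4 Proof of Theorem 5.1

**Part 1.** Let $m\ge0$ be the largest integer with $B^{-2m^2}>\varepsilon$. Then $m\ge\sqrt{\log(1/\varepsilon)/(2\log B)}-1$, so it suffices to prove $|\mathcal Z|\ge B^m$. We may assume $m\ge1$.

The states are the strings in $\{1,\dots,B\}^m$, the region of a string is its first letter, and the initial state is uniform. With probability $B^{-m}$ the option rotates the string by one position. Otherwise it draws a fresh uniform string. Its density with respect to the uniform measure is at most $2$.

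Let $A(u,v)$ be the probability that the regions at times $0,\dots,m-1$ spell $u$, and those at times $m,\dots,2m-1$ spell $v$. Condition on which steps are rotations. Let $I$ be the set of $i\in\{0,\dots,m-1\}$ such that every step between times $i$ and $i+m$ is a rotation. Then $u_i=v_i$ for $i\in I$, and the letters are otherwise independent and uniform.

The conditional matrix is therefore $B^{|I|-2m}\mathbf 1[u_I=v_I]$, which is positive semidefinite. When all $2m-1$ steps are rotations, it is $B^{-m}$ times the identity. Averaging gives
$$A\succeq B^{-m(2m-1)}B^{-m}\,\mathrm{Id}=B^{-2m^2}\,\mathrm{Id}.$$

In an exact abstraction, $u$ and $v$ are independent given $z_{m-1}$. So $A$ is a sum of nonnegative matrices of rank at most one, with one matrix for each label. If $|\mathcal Z|<B^m$, the sum over $\mathcal Z$ is singular, and the remaining sum has operator norm at least $B^{-2m^2}$. But its operator norm is at most the sum of its entries, which is $\Pr[z_{m-1}\notin\mathcal Z]\le\varepsilon$. This contradicts the choice of $m$.

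**Part 2.** Let the option advance deterministically around a cycle of $C$ states, from a uniform start. One state forms a region, and the others form the second region. The width is at most $C$. By time $C$, the history of regions determines the state. Hence $\mathcal D_{z_C}$ is the point mass at $s_C$, and each label at that time corresponds to a single state. Since $s_C$ is uniform, $\Pr[z_C\in\mathcal Z]\le|\mathcal Z|/C$. ∎

### A.5 Proof of Theorem 5.2

Let $q=\lfloor1/(91\sqrt\varepsilon)\rfloor\ge1$. We build sets $\mathcal X_0,\dots,\mathcal X_q$ of even sizes $n_i$, starting with $n_0=64$. Let $\mathcal X_i$ be a maximal family of functions $\mathcal X_{i-1}\to\{-1,1\}$ such that:

- each function has mean zero;
- the family is closed under negation;
- any two members differ on more than a fraction $1/8$ of $\mathcal X_{i-1}$.

Write $n=n_{i-1}$. By maximality, the Hamming balls of radius $n/8$ around the members cover all mean-zero sign functions, of which there are at least $2^n/(n+1)$. By Hoeffding's inequality, each ball has at most $2^ne^{-9n/32}$ points. For $n\ge64$ this gives
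$$n_i\ge e^{9n/32}/(n+1)\ge2^{n/4}.$$
By induction, $n_i\ge64$ and $n_i\ge8\operatorname{tow}(i)$.

Let $\mathcal X=\mathcal X_0\times\dots\times\mathcal X_q$, and let the region of $x$ be its coordinate $x_0$. Both $\mu$ and $\eta_0$ are uniform. The option has the symmetric density
$$p(x,y)=1+\frac1{2q}\sum_{i=1}^q\big(y_i(x_{i-1})+x_i(y_{i-1})\big)\in[0,2].$$
It integrates to one by the first two properties above.

Fix an $\varepsilon$-accurate partition $\mathcal P$, and let
$$d(y,y')=\sum_{c\in\mathcal P}|P(y,c)-P(y',c)|.$$
Let $X$ be uniform on $\mathcal X$, and let $X'$ be uniform on the cell of $X$.

**Lemma A.5.** *We have $\mathbb E\,d(X,X')\le8\varepsilon$.*

*Proof.* Under condition (b), $d(X,X')\le\varepsilon$ always. Suppose that (a) holds. The law of $s_1$ given $c_1$ is uniform on $c_1$, and by convexity it is within expected TV distance $\varepsilon$ of $\mathcal D_{c_1}$. Therefore
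$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(s_1\mid c_0,c_1),\ \mathrm{Law}(s_1\mid c_1)\big)\le2\varepsilon.$$
By Bayes' rule, this is the same as
$$\mathbb E\sum_c\big|\Pr[c_0=c\mid s_1]-\Pr[c_0=c\mid c_1]\big|\le4\varepsilon.$$
Since $p$ is symmetric, $\Pr[c_0=c\mid s_1=y]=P(y,c)$. Both $X$ and $X'$ are uniform and they share a cell, so the triangle inequality gives the claim. ∎

Let $e_i$ be the probability that $X$ and $X'$ differ in one of the coordinates $0,\dots,i$. Then $e_0=0$, because $\mathcal P$ refines the regions. The next lemma shows that a partition which nearly determines one coordinate is sensitive to the next.

**Lemma A.6.** *If $y$ and $y'$ first differ in coordinate $j\ge1$, then $d(y,y')\ge\frac1{8q}-4e_{j-1}$.*

*Proof.* Let
$$\psi(x)=\tfrac12\big(y_j(x_{j-1})-y'_j(x_{j-1})\big),\qquad \Delta(x)=p(y,x)-p(y',x).$$
Then $|\psi|\le1$, $|\Delta|\le2$, $\mathbb E\psi(X)=0$ and $\mathbb E\psi(X)^2\ge1/8$.

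Each term of $\Delta$ depends on one coordinate of $x$. The terms that depend on $x_{j-1}$ sum to $\psi/q$, since $y_{j-2}=y'_{j-2}$ when $j\ge2$. The other terms are independent of $\psi(X)$. Hence
$$\mathbb E[\psi(X)\Delta(X)]\ge\frac1{8q}.$$
Replacing $\psi(X)$ by $\psi(X')$ changes this expectation by at most $4e_{j-1}$. Finally,
$$\mathbb E[\psi(X')\Delta(X)]=\sum_c\mathbb E[\psi(X)\mid X\in c]\,\big(P(y,c)-P(y',c)\big)\le d(y,y').\qquad∎$$

We now show by induction that $e_i\le1/(64q)$ for all $i\le q$. Suppose that this holds for all smaller indices. By Lemma A.6, whenever $X$ and $X'$ differ in one of the coordinates $0,\dots,i$, we have $d(X,X')\ge1/(16q)$. Lemma A.5 and Markov's inequality then give
$$e_i\le128q\varepsilon\le\frac1{64q},$$
because $8192q^2\varepsilon\le1$.

Taking $i=q$ shows that $\Pr[X=X']\ge\frac12$. This probability equals $|\mathcal P|/|\mathcal X|$, so $|\mathcal P|\ge n_q/2\ge\operatorname{tow}(q)$. ∎
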